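# The Number of Slices and the Accuracy of DAME in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

DAME is a robust version of Sliced Inverse Regression which applies projection pursuit to the $L_1$-medians of $H$ slices. We ask how its accuracy on clean data depends on $H$. We consider the normal linear model of fixed dimension, with exact maximization of the projection index and $H=n^{\gamma+o(1)}\to\infty$. For $\gamma<1/3$, DAME reduces with probability tending to one to a comparison of two slices, and its error is of order $(H/n)^{1/2}$. For $1/3<\gamma<2/3$ the order is $n^{-1/6}H^{-1/2}$, and the limit is not normal. For $2/3<\gamma<1$, DAME is $\sqrt n$-consistent. A change of the scale estimator preserves the finite-sample breakdown point and gives $\sqrt n$-consistency in this model for every $\gamma<1$.

AMS Subject Classifications: Primary 62F35; secondary 62H12, 62E20.

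Key words: Dimension reduction; Projection pursuit; Cube root asymptotics.

## 1 Introduction

A regression on many explanatory variables is often preceded by a reduction to a few linear combinations $\beta_1'x,\dots,\beta_K'x$. Sliced Inverse Regression (SIR; Li, 1991) estimates these effective dimension reduction (edr) directions. It orders the observations by the response, cuts them into $H$ slices, and computes principal components of the standardized slice means.

One attraction of SIR is that the choice of $H$ matters little. Under regularity conditions it is $\sqrt n$-consistent for fixed $H$ (Li, 1991), for two observations per slice (Hsing and Carroll, 1992), and for $H$ between $\sqrt n$ and $n/2$ (Zhu and Ng, 1995). Li and Zhu (2007) show that sliced average variance estimation lacks this stability.

To protect SIR against outliers, Gather, Hilker and Becker (1998) introduce the procedure DAME. It uses an S-estimator for the standardization and $L_1$-medians within the slices. Its principal components maximize a quantile of pairwise differences (Li and Chen, 1985; Rousseeuw and Croux, 1993). The authors study its breakdown point and report, on the basis of simulations, that little efficiency is lost on clean data. Later work treats the influence function of SIR (Prendergast, 2007) and other robust versions (Dong, Yu and Zhu, 2015; Chiancone, Forbes and Girard, 2017).

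It seems not to have been asked whether DAME inherits the insensitivity of SIR to $H$. Existing theory would suggest that it does. Projection pursuit components based on sufficiently smooth dispersions are asymptotically normal (Cui, He and Ng, 2003; see also Croux and Ruiz-Gazen, 2005). In regression, a quantile of pairwise differences gives the rate $\sqrt n$ (Croux, Rousseeuw and Hössjer, 1994). But these results concern samples from a fixed distribution, whereas the slice medians collapse onto a subspace as $n$ grows.

We show that this changes the rate of convergence, already for one direction and normal data. As $H$ increases, DAME first gets worse and then recovers, passing through three different limit laws. The middle one is of the type studied by Chernoff (1964) and Kim and Pollard (1990). A related dichotomy between normal and cube root limits appears for multiway dependent data in Chiang and Rafi (2026).

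Section 2 describes the setting, and Section 3 contains the limit theorem. In Section 4 we remove the dependence on $H$ without changing the breakdown point. The longer proofs are collected in the Appendix.

## 2 DAME in the normal linear model

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations, divided by the order of the $y_i$ into $H$ slices of size $n_S=n/H$. For a positive definite matrix $C$, let $m_h(C)$ minimize $\sum\|C^{-1/2}(x_i-\theta)\|$ in $\theta$, where the sum runs over slice $h$. Fix $\alpha\in[0.5,1)$ and put $k=\lfloor H\alpha\rfloor(\lfloor H\alpha\rfloor+1)/2$. The scale $RCQ_\alpha(u_1,\dots,u_H)$ is the $k$-th smallest of the distances $|u_h-u_j|$, $h<j$.

In the original coordinates, the first direction $\widehat\beta$ of DAME is a maximizer of

$$u\mapsto \frac{RCQ_\alpha\big(u'm_1(\widehat C),\dots,u'm_H(\widehat C)\big)}{(u'\widehat Cu)^{1/2}},\tag{2.1}$$

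where $\widehat C$ is the scatter matrix used for standardization. We allow any measurable exact maximizer. The following conditions are needed.

**(A1)** $x\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite and fixed dimension $d\ge2$. Moreover $y=g(\beta'x+\varepsilon)$, where $\beta\ne0$, $g$ is strictly monotone, and $\varepsilon$ is normal, nondegenerate and independent of $x$.

**(A2)** $H\to\infty$ and $\log H/\log n\to\gamma\in[0,1)$.

Condition (A1) includes the uncontaminated form of the first simulation model of Gather et al. (1998). Let $\rho\in(0,1)$ be the correlation of $\beta'x$ and $\beta'x+\varepsilon$. We take $\widehat C$ to be either the known matrix $\Sigma$ or an affine equivariant estimator. Since only the order of the responses is used, we may then assume

$$x=\rho y\,\mathbf e_1+\xi,\qquad y\sim\mathcal N(0,1),\qquad \xi\sim\mathcal N(0,\Omega),\quad\Omega=\operatorname{diag}(1-\rho^2,1,\dots,1),\tag{2.2}$$

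with $\xi$ independent of $y$. We write $\widehat\beta\propto(1,\widehat v')'$. The squared correlation between the true and the estimated index is $1/(1+\|\widehat v\|^2)$, so $\widehat v\in\mathbb R^{d-1}$ measures the error.

A constant factor in $\widehat C$ has no effect on $\widehat v$. Up to such a factor we require the following in model (2.2).

**(A3)** For every $\delta>0$ there is an $M$ such that, for large $n$ and all samples $X,\widetilde X$ in a set of probability at least $1-\delta$,

$$\|\widehat C(X)-I\|\le \frac M{\sqrt n},\qquad \|\widehat C(X)-\widehat C(\widetilde X)\|^2\le \frac{M^2}n\sum_{i=1}^n\|x_i-\tilde x_i\|^2 .$$

This is trivial for known $\Sigma$. It also holds for the estimator used in DAME.

**Lemma 2.1** *The S-estimator based on the translated biweight function satisfies (A3).*

**Proof:** The estimator $\widehat\vartheta$ of location and scatter solves $\sum\Psi(x_i,\widehat\vartheta)=0$. At the normal distribution it is $\sqrt n$-consistent for some $\vartheta_0$ with spherical scatter, and $\Lambda=E\,\partial_\vartheta\Psi(x,\vartheta_0)$ is nonsingular (Lopuhaä, 1989). For the translated biweight, $\Psi$ has bounded and uniformly continuous first derivatives when $\vartheta$ is near $\vartheta_0$.

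Hence, with probability tending to one, $n^{-1}\sum\partial_\vartheta\Psi(x_i,\vartheta)$ is within $1/(2\|\Lambda^{-1}\|)$ of $\Lambda$ on a fixed ball containing $\widehat\vartheta$. For two such samples, with estimates $\widehat\vartheta$ and $\widetilde\vartheta$,

$$\|\widehat\vartheta-\widetilde\vartheta\|\le\frac{2\|\Lambda^{-1}\|}n\Big\|\sum_i\{\Psi(x_i,\widetilde\vartheta)-\Psi(\tilde x_i,\widetilde\vartheta)\}\Big\|\le \frac Mn\sum_i\|x_i-\tilde x_i\|.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

## 3 Sensitivity of DAME to the number of slices

Let $T,T^*$ be independent $\mathcal N(0,\rho^2)$ variables, with density $p$. Put

$$q=\sqrt2\rho\,\Phi^{-1}\Big(\frac{1+\alpha^2}2\Big),\qquad \tau=\frac{\{E(\xi_2^2/\|\xi\|^2)\}^{1/2}}{E(\xi_2^2/\|\xi\|)}\ge1 ,$$

where $\xi_2$ is the second coordinate of $\xi$. Thus $P(|T-T^*|\le q)=\alpha^2$. Let $f$ be the density of $T-T^*$ at $q$, and let $\chi(t)=p(t-q)-p(t+q)$.

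Finally, let $W$ be Lévy's Brownian motion on $\mathbb R^{d-1}$. This is the continuous centered Gaussian process with $W(0)=0$ and $E\{W(u)-W(\tilde u)\}^2=\|u-\tilde u\|$.

**Theorem 3.1** *Assume (A1)–(A3).*

1. *Let $\gamma<1/3$. With probability tending to one there are two slices $h,j$ such that $\widehat\beta\propto\widehat C^{-1}\{m_j(\widehat C)-m_h(\widehat C)\}$. Moreover,*
$$\sqrt{n/H}\;\widehat v\ \xrightarrow{\mathcal D}\ \mathcal N\big(0,\,2\tau^2q^{-2}I\big).$$

2. *Let $1/3<\gamma<2/3$. Then*
$$n^{1/6}H^{1/2}\,\widehat v\ \xrightarrow{\mathcal D}\ \Big(\frac{8\tau}{\sqrt\pi fq^2}\Big)^{1/3}\operatorname*{arg\,max}_u\,\{W(u)-\|u\|^2\}.$$

3. *Let $2/3<\gamma<1$. Then $\widehat v=O_P(n^{-1/2})$. For known $\Sigma$,*
$$\sqrt n\,\widehat v\ \xrightarrow{\mathcal D}\ \mathcal N\Big(0,\,\frac{\tau^2E\chi(T)^2}{f^2q^2}I\Big).$$

The proof is in the Appendix. The exponent of the rate falls from $1/2$ towards $1/3$ as $\gamma$ increases to $1/3$, and climbs back to $1/2$ as $\gamma$ increases to $2/3$. For $H$ of order $\sqrt n$ the error is of order $n^{-5/12}$. In parts 1 and 2, DAME has asymptotic efficiency zero relative to any $\sqrt n$-consistent procedure, however slowly $H$ grows.

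**Remark 3.2**

1. In part 1 the remaining slices serve only to standardize the data and to select the pair. For $\alpha=0.5$ the asymptotic variance of each coordinate of $\widehat v$ is about $9.85\,\tau^2H/(\rho^2n)$. Doubling $H$ doubles this variance.

2. The maximizer in part 2 is almost surely nonzero, because Brownian motion exceeds a parabola arbitrarily close to the origin. By Gaussian concentration, its norm exceeds a large $R$ with probability at most $\exp(-cR^3)$. It is therefore not normal. For $d=2$ it has Chernoff's distribution.

3. The rates have an informal explanation. Tilting the direction by $v$ costs about $q\|v\|^2/2$ in (2.1) and moves each pairwise difference by about $w=\|v\|/\sqrt{n_S}$. If no other difference crosses the $k$-th, the possible gain is $w$. If many disjoint pairs cross it, the gain is $\sqrt w/H$. If a typical slice takes part in many crossings, it is $w/\sqrt H$. Balancing gain and cost gives the three rates.

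4. The theorem does not cover $\gamma=1/3$ or $2/3$, bounded $H$ or $n_S$, or several edr directions. It also does not cover the approximate maximization algorithm used in the simulations of Gather et al. (1998).

## 4 A modified procedure: trimmed differences

The loss of accuracy comes from using a single order statistic. We therefore use all distances up to the $k$-th. This scale underlies the least trimmed differences regression estimator of Stromberg, Hössjer and Hawkins (2000).

**Definition 4.1** *Let $TD_\alpha(u_1,\dots,u_H)^2$ be the mean of the $k$ smallest values of $(u_h-u_j)^2$, $h<j$. Trimmed DAME is DAME with $TD_\alpha$ in place of $RCQ_\alpha$. Its error is denoted by $\widetilde v$.*

Put $\widetilde\chi(t)=E[(t-T)1\{|t-T|\le q\}]$.

**Theorem 4.2**

1. *At every sample, trimmed DAME and DAME have the same finite-sample breakdown point in the sense of Gather et al. (1998, Definition 3.3).*

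2. *Under (A1)–(A3), $\widetilde v=O_P(n^{-1/2})$ for every $\gamma\in[0,1)$. For known $\Sigma$,*
$$\sqrt n\,\widetilde v\ \xrightarrow{\mathcal D}\ \mathcal N\Big(0,\,\frac{\tau^2E\widetilde\chi(T)^2}{\{ET\widetilde\chi(T)\}^2}I\Big).$$

**Proof of part 1:** Breakdown means that $\widehat C$ breaks down, or that the largest projection pursuit eigenvalue can be driven to zero or infinity. This eigenvalue is the square of the maximal scale. Since $k^{-1/2}RCQ_\alpha\le TD_\alpha\le RCQ_\alpha$, it explodes or implodes along the same sequences of corrupted samples for both procedures. $\square$

Part 2 is proved in the Appendix. In contrast to Theorem 3.1, neither the rate nor the stated limit depends on $\gamma$.

## Appendix: Proofs

We work in model (2.2). Put $\sigma=n_S^{-1/2}$, $\kappa^2=1-\rho^2$ and $\operatorname{sgn}z=z/\|z\|$, with $\operatorname{sgn}0=0$. Averages over slice $h$ are written $\operatorname{ave}_h$, and $A$ denotes varying constants.

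With probability tending to one, and with deterministic $o(1)$ terms,

$$\begin{gathered}|\#\{i:y_i\in I\}-nP(y\in I)|\le o(1)\,nP(y\in I)+n_S\quad\text{for all intervals }I,\\ \max_h\operatorname{ave}_h|y_i-\bar y_h|=o(1).\end{gathered}\tag{A.1}$$

For the first statement, apply Chernoff's bound to a partition of the line into $4H$ equally probable cells. It also follows that each interior slice meets at most six cells and avoids the two unbounded ones, so its length tends to zero uniformly. For the two extreme slices, condition on their inner boundaries and use that the mean excess of the normal distribution tends to zero.

Except in Lemma A.2, we condition on an arbitrary sequence of responses satisfying (A.1). The slices are then independent.

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec c_n$, or $X=O_\prec(c_n)$, if $|X|\le n^\nu c_n$ is overwhelming for every $\nu>0$. Such bounds survive polynomially many unions. Below, $\nu>0$ is always sufficiently small.

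### The slice medians

Write $m_h=m_h(I)=(a_h,b_h')'$ with $a_h\in\mathbb R$. Part 2 of the next lemma adapts the Bahadur representation of the $L_1$-median (cf. Chaudhuri, 1992).

**Lemma A.1** *There are numbers $t_1\le\dots\le t_H$, depending only on the responses, such that the following hold uniformly in $h$.*

1. *$\#\{h:t_h\in I\}=(1+o(1))H\int_Ip+O(1)$, uniformly over intervals $I$.*

2. *For diagonal matrices $J_h$ with a common nonsingular limit,*
$$m_h=t_h\mathbf e_1+J_h^{-1}\operatorname{ave}_h\operatorname{sgn}(x_i-t_h\mathbf e_1)+O_\prec(\sigma^2).\tag{A.2}$$
*The vectors $(m_h-t_h\mathbf e_1)/\sigma$ have bounded moments of every order and a common normal limit. The limit of $b_h/\sigma$ is $\mathcal N(0,\tau^2I)$.*

3. *$a_h=a_h^\circ+\kappa\sigma g_h$, where $g_h$ is standard normal and independent of $(a_h^\circ,b_h)$. Given $(a_h^\circ,g_h)$, the vector $b_h$ is spherically symmetric.*

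4. *For some deterministic $\ell_n\to0$, it is overwhelming that $\|m_h(C)-m_h(\widetilde C)\|\le\ell_n\|C-\widetilde C\|$ for all $C,\widetilde C$ within $\sigma$ of $I$.*

**Proof:** By symmetry, the minimizer of $\operatorname{ave}_hE\|x_i-\theta\|$ has the form $t_h\mathbf e_1$. The first coordinate of $E\operatorname{sgn}(\xi+t\mathbf e_1)$ has the sign of $t$, so $t_h$ lies in the range of the $\rho y_i$ of the slice. Together with (A.1), this gives part 1.

The criterion is uniformly within $o(1)$ of $E\|\xi+\rho\bar y_h\mathbf e_1-\theta\|$, whence $t_h-\rho\bar y_h\to0$. With $z_i=x_i-t_h\mathbf e_1$, the total variation distance between the laws of $z_i$ and $\xi$ therefore tends to zero on average over the slice.

Overwhelmingly, each of the unit balls around $10\mathbf e_1$ and $10\mathbf e_2$ contains a fixed fraction of the $z_i$. These points make

$$G_C(\theta)=\operatorname{ave}_h\|C^{-1/2}(z_i-\theta)\|$$

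strongly convex on the unit ball, uniformly for $C$ near $I$. The vector $\operatorname{ave}_h\operatorname{sgn}z_i$ has mean zero and is $O_\prec(\sigma)$. Thus, overwhelmingly,

$$\|m_h(C)-t_h\mathbf e_1\|\le A\|\operatorname{ave}_h\operatorname{sgn}z_i\|+A\|C-I\|.$$

The moment bounds follow if we use $\|m_h-t_h\mathbf e_1\|\le2\operatorname{ave}_h\|z_i\|$ on the exceptional event.

We have $\|\operatorname{sgn}(z-\theta)-\operatorname{sgn}z\|\le2\min(1,\|\theta\|/\|z\|)$. At $z=z_i$ this has second moment $O(\|\theta\|^2\log(1/\|\theta\|))$, since $d\ge2$. By Bernstein's inequality, the centered average of these increments is $O_\prec(n^\nu\sigma^2)$ on a grid of mesh $n^{-20}$ in the ball $\|\theta\|\le n^\nu\sigma$. The bound extends to the whole ball, because only $O_\prec(1)$ observations lie within $n^{-10}$ of any grid point.

The function $\operatorname{ave}_hE\operatorname{sgn}(z_i-\theta)$ has bounded second derivatives. Its derivative at zero is a diagonal matrix $-J_h$, and $J_h$ converges to

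$$E\{(I-\operatorname{sgn}\xi\operatorname{sgn}\xi')/\|\xi\|\}.$$

Integration by parts shows that the last $d-1$ diagonal entries of this limit equal $E(\xi_2^2/\|\xi\|)$. Since $\|\operatorname{ave}_h\operatorname{sgn}(x_i-m_h)\|\le1/n_S$, we obtain (A.2). Lindeberg's theorem completes part 2.

For part 3, let $\kappa\sigma g_h$ be the slice mean of the first coordinates of the errors in (2.2). It is independent of their deviations from this mean and of all other coordinates. Now use translation and orthogonal equivariance.

For part 4, let $s_C(z)$ be the gradient of $\|C^{-1/2}z\|$. Then

$$s_{\widetilde C}(z)-s_C(z)=L(z)(\widetilde C-C)+O(\sigma\|\widetilde C-C\|),$$

where the linear map $L(z)$ is an odd Lipschitz function of $\operatorname{sgn}z$. In particular $EL(\xi)=0$. By Hoeffding's inequality and the bound on increments of $\operatorname{sgn}$, overwhelmingly $\operatorname{ave}_hL(z_i-\theta)=o(1)$ uniformly for $\|\theta\|\le\sqrt\sigma$.

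Hence $G_{\widetilde C}$ has a subgradient of norm $o(1)\|\widetilde C-C\|$ at the minimizer of $G_C$. At most one observation equals that minimizer, and it contributes $O(\|\widetilde C-C\|/n_S)$. Strong convexity gives part 4. $\square$

The estimated standardization makes the medians dependent. The next lemma removes this dependence by a Gaussian change of variables (cf. Ramer, 1974).

**Lemma A.2** *Translate the explanatory variables of slice $h$ by $m_h(\widehat C)-m_h(I)$, for every $h$. The total variation distance between the laws of the translated and the original sample tends to zero.*

**Proof:** Fix $\delta$ in (A3). By Kirszbraun's extension theorem and projection onto a ball, we may modify $\widehat C$ on an event of probability at most $\delta$ so that both inequalities in (A3) hold everywhere.

Condition on the responses and on all deviations $x_i-\bar x_h$. These determine the functions $m_h(C)-m_h(I)$, and we may assume the Lipschitz bound of Lemma A.1(4). The remaining randomness is the standard normal vector

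$$Z=\big(\Omega^{-1/2}(\bar x_h-\rho\bar y_h\mathbf e_1)/\sigma\big)_{h\le H}.$$

The translation replaces $Z$ by $Z+F(Z)$, where $F$ is the composition of

$$Z\mapsto\widehat C\qquad\text{and}\qquad C\mapsto\big(\Omega^{-1/2}\{m_h(C)-m_h(I)\}/\sigma\big)_{h\le H}.$$

These maps have Lipschitz constants $M/\sqrt n$ and $A\ell_n\sqrt n$. So both the supremum norm and the Lipschitz constant of $F$ are $O(\ell_n)$. Almost everywhere, the derivative $\dot F$ vanishes on the kernel of the derivative of the first map, and therefore has rank at most $d^2$.

The map $Z\mapsto Z+F(Z)$ is a bi-Lipschitz bijection. The relative entropy of its law with respect to that of $Z$ is

$$E\{Z'F+\tfrac12\|F\|^2-\log\det(I+\dot F)\}=E\{\operatorname{tr}\dot F+\tfrac12\|F\|^2-\log\det(I+\dot F)\}=O(\ell_n).$$

Apply Pinsker's inequality and let $\delta\to0$. $\square$

The ordinary slice medians of the translated sample are the $m_h(\widehat C)$ of the original one. By coupling, we may thus replace $m_h(\widehat C)$ by $m_h$ in (2.1). From now on we use only that $\widehat C-I=O_P(n^{-1/2})$.

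### Proof of Theorem 3.1

For a pair $e=(h,j)$, $h<j$, put $D_e=a_j-a_h$ and $B_e=b_j-b_h$. Let

$$S(v)=RCQ_\alpha(a_1+v'b_1,\dots,a_H+v'b_H),\qquad S_0=S(0),\qquad\Delta(v)=S(v)-S_0 .$$

By Lemma A.1, $q_H=RCQ_\alpha(t_1,\dots,t_H)\to q$, and the numerator of (2.1) equals $|u_1|q_H+O_\prec(\sigma)\|u\|$. Hence $\widehat v=o_P(1)$.

The denominator at $u=(1,v')'$, divided by its value at $v=0$, is for $v\to0$

$$\Gamma(v)=1+c'v+(\tfrac12+o_P(1))\|v\|^2,\qquad c=O_P(n^{-1/2}).$$

Here $c=0$ for known $\Sigma$. The vector $\widehat v$ maximizes

$$\{\Delta(v)-S_0(\Gamma(v)-1)\}/\Gamma(v),\tag{A.3}$$

and the maximum is nonnegative. Since $|\Delta(v)|\le2\|v\|\max_h\|b_h\|$, it follows that $P(\|\widehat v\|<n^\nu\sigma)\to1$.

**Part 1.** Put $\sigma_1=n^\nu\sigma$, with $\nu$ so small that $H\sigma n^{2\nu}\to0$. We first show that, with probability tending to one, only one of the distances $|D_e|$ lies within $5\sigma_1^2$ of $S_0$.

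Call $(h,j)$ *near* if $|t_j-t_h-q_H|\le5\sigma_1$. By Lemma A.1(1), every slice belongs to at most $A_0$ near pairs, for a constant $A_0$. Overwhelmingly $\max_h\|m_h-t_h\mathbf e_1\|\le\sigma_1$. All other distances then differ from $S_0$ by at least $\sigma_1$, with signs determined by the $t_h$. So $S_0$ is the $k_0$-th smallest near difference, for a nonrandom $k_0$.

Suppose that $D_e=S_0$ and that another near pair $\tilde e$ has $|D_{\tilde e}-D_e|\le5\sigma_1^2$. Choose a slice $h$ in $\tilde e$ but not in $e$. Among the near differences not involving $h$, the rank of $D_e$ lies between $k_0-A_0$ and $k_0$. Thus $a_h$ is within $5\sigma_1^2$ of one of at most $A_0(A_0+1)$ numbers determined by the other slices. The density of $a_h$ is at most $A/\sigma$. Summing over $h$, we bound the probability by $AH\sigma_1^2/\sigma\to0$.

For $\|v\|\le\sigma_1$ every difference moves by at most $2\sigma_1^2$. So $S(v)=D_e+v'B_e$ throughout this ball, for one pair $e=(h,j)$. Up to positive multiples, the only local maximizer of $u'(m_j-m_h)/(u'\widehat Cu)^{1/2}$ is $\widehat C^{-1}(m_j-m_h)$. This proves the first assertion, and it gives

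$$\widehat v=B_e/(q+o_P(1))+o_P(\sigma).$$

It remains to account for the selection of $e$. Let $\mathcal G$ be generated by the first coordinates and the norms of all $x_i$. The first coordinate of the leading terms in (A.2) is $\mathcal G$-measurable and overwhelmingly within $\sigma_1^2$ of $a_h$. By the separation just proved, $e$ coincides with a $\mathcal G$-measurable pair with probability tending to one.

Given $\mathcal G$, the leading term of each $b_h$ is an average of independent, bounded and centered vectors. By Hoeffding's inequality its conditional covariance is $\sigma^2(\tau^2+o(1))I$, overwhelmingly for all $h$. The conditional Lindeberg theorem gives $B_e/\sigma\to\mathcal N(0,2\tau^2I)$, which completes part 1.

**An expansion for $\gamma>1/3$.** Now $H\sigma\to\infty$. For $\|v\|\le1$ and $z\in[q/2,2q]$, put

$$U(v,z)=\#\{e:D_e+v'B_e\le z\},\qquad\bar U=EU,\qquad U^\circ=U-\bar U.$$

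Since the $t_h$ are ordered, $S(v)$ is overwhelmingly the $k$-th smallest of the signed differences $D_e+v'B_e$.

**Lemma A.3**

1. *The densities of the $a_h+v'b_h$ sum to at most $AH$. For $v=0$ their sum is $H(p+o(1))$, uniformly on $\mathbb R$.*

2. *Let $\omega(b)=1$ or $\omega(b)=|u'b|$, and let $Z$ be standard normal in $\mathbb R^{d-1}$. If $v\to0$ and $z\to q$, the measure $I\mapsto\sum_eE[\omega(B_e/\sigma)1\{D_e+v'B_e\in I\}]$ has at $z$ the density $H^2\{fE\omega(\sqrt2\tau Z)+o(1)\}$, uniformly for bounded $u$.*

3. *We have $|\bar U(v,z)-\bar U(0,z)|\le AH^2\sigma\|v\|^2$ and $|\partial_z^2\bar U(0,z)|\le AH^2/\sigma$. For $0<t\le1$, also $\sum_eP(|D_e-z|\le t\|B_e\|)\le AH^2\sigma t$.*

*The upper bounds remain valid if up to half of the variance of $\kappa\sigma g_h$ is removed.*

**Proof:** Let $|\phi_j(t)|\le A/(1+t^2)$. Splitting the line into intervals of length $\sigma$ and using Lemma A.1(1), we get

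$$\sum_j\sigma^{-1}|\phi_j((x-t_j)/\sigma)|\le AH\qquad\text{for all }x.\tag{A.4}$$

If the $\phi_j$ converge uniformly to a continuous $\phi$, then Riemann sums show that the sum without absolute values is $H\{p(x)\int\phi+o(1)\}$, uniformly in $x$.

Now integrate out the $g_h$. Each density in parts 1 and 2 takes the form in (A.4). Here $\phi_j$ is the expectation of a normal density, shifted and weighted by variables with bounded moments. The required decay and convergence follow from Lemma A.1(2). This proves part 1.

For pairs, fix $h$ and take $x=t_h+z$. The omitted indices $j\le h$ contribute $O(H\sigma)$, and $\sum_hp(t_h+z)=H(f+o(1))$. This proves part 2.

For part 3, the derivative of $\bar U$ in $v$ vanishes at zero by symmetry. For $e=(h,j)$, put $\phi_e=\{1+(z-t_j+t_h)^2/\sigma^2\}^{-1}$. The same integration bounds the second derivatives of $P(D_e+v'B_e\le z)$ by $A\phi_e$ in $v$ and by $A\phi_e/\sigma^2$ in $z$. It bounds $P(|D_e-z|\le t\|B_e\|)$ by $At\phi_e$. Finally, $\sum_e\phi_e\le AH^2\sigma$ by (A.4). Reducing the variance changes only the constants. $\square$

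**Lemma A.4** *For $e=(h,j)$, let $\psi_e$ depend only on slices $h$ and $j$, with $|\psi_e|\le1\{|D_e+v'B_e-z|\le w\}$. In the Hoeffding decomposition of $\sum_e(\psi_e-E\psi_e)$, the linear part is $O_\prec(H^{3/2}w)$ and the degenerate part is $O_\prec(1+H\sqrt w)$. The same holds after the variance reduction in Lemma A.3.*

**Proof:** By Lemma A.3(1), $\sum_{e\ni h}E(|\psi_e|\mid\text{slice }h)\le AHw$. Hoeffding's inequality now bounds the linear part.

For uniformly bounded degenerate kernels $\psi_e^*$ of independent variables and $l>2$, Giné, Latała and Zinn (2000, Proposition 2.4 and Section 2.5) give

$$\Big\|\sum_e\psi_e^*\Big\|_l\le A_l\Big\{1+\Big(\sum_eE\psi_e^{*2}\Big)^{1/2}+\max_h\Big\|\sum_{e\ni h}E(\psi_e^{*2}\mid\text{slice }h)\Big\|_\infty^{1/2}\Big\}.$$

For our degenerate parts the right side is $O(1+H\sqrt w)$. Apply Markov's inequality with large $l$. $\square$

In applications we first truncate at $\|b_h\|\le n^\nu\sigma$, at negligible cost. The bounds then hold simultaneously for all values of the parameters. Indeed, they hold on a grid of mesh $n^{-10}$. The lemma itself shows that only $O_\prec(1)$ indicators change between neighboring grid points, and the smoothed expressions below have Lipschitz constants $O(n^4)$. In particular,

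$$U^\circ(v,z)-U^\circ(\tilde v,\tilde z)\prec1+H\sqrt w+H^{3/2}w,\qquad w=\sigma\|v-\tilde v\|+|z-\tilde z|.\tag{A.5}$$

So the jumps of $U(v,\cdot)$ are $O_\prec(1)$, and $U(v,S(v))=k+O_\prec(1)$. Subtracting this identity at $v=0$ and using Lemma A.3 gives

$$(f+o(1))H^2\Delta(v)=U^\circ(0,S_0)-U^\circ(v,S(v))+O_\prec(1+H^2\sigma\|v\|^2).\tag{A.6}$$

Put $r=\max(\sigma^{1/3}H^{-2/3},n^{-1/2})$. Then $Hr$ grows like a positive power of $n$, and both $H\sqrt{\sigma r}$ and $H^{3/2}\sigma r$ are at most $H^2r^2$. Inserting $\Delta(v)\prec\sigma\|v\|$ into (A.5) and (A.6) yields

$$\Delta(v)\prec r^2+r\|v\|+\sigma\|v\|^2.$$

By (A.3), $P(\|\widehat v\|\le n^\nu r)\to1$. On this ball $\Delta(v)\prec n^\nu r^2$, so (A.5) allows us to replace $S(v)$ by $S_0$ in (A.6). Uniformly for $\|v\|\le n^\nu r$,

$$(f+o(1))H^2\Delta(v)=X(v)+o_P(H^2r^2),\qquad X(v)=U^\circ(0,S_0)-U^\circ(v,S_0).\tag{A.7}$$

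**Part 3.** Here $r=n^{-1/2}$. The degenerate part of $X(v)$ is $O_\prec(1+H\sqrt{\sigma rn^\nu})$, which is $o_P(H^2r^2)$ because $\gamma>2/3$.

For the linear part, expand $\sum_{e\ni h}P(D_e+v'B_e\le z\mid m_h)$ in $v$. Let $p_j$ be the density of $a_j$. By the symmetry of the other $b_j$, the derivative at zero is $-H\chi_hb_h$, where

$$H\chi_h=\sum_{j<h}p_j(a_h-z)-\sum_{j>h}p_j(a_h+z).$$

The second derivatives are $O_\prec(H\sigma)$ by (A.4), and the centering is covered by Lemma A.3(3). Hence, with $z=S_0$,

$$X(v)=Hv'\sum_h\chi_hb_h+o_P(H^2/n).$$

The $\chi_h$ depend only on $a_1,\dots,a_H$, and $\max_h|\chi_h-\chi(t_h)|=o_P(1)$ by Lemma A.3(1). Given $a_1,\dots,a_H$, the $b_h$ are independent and centered. Therefore

$$Z_n:=H^{-1}\sum_h\chi_hb_h=H^{-1}\sum_h\chi(t_h)b_h+o_P(n^{-1/2}),$$

and $\sqrt nZ_n\to\mathcal N(0,\tau^2E\chi(T)^2I)$ by Lyapunov's theorem. Now (A.3) and (A.7) give first $\widehat v=O_P(n^{-1/2})$ and then

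$$\widehat v=Z_n/(fq)-c+o_P(n^{-1/2}).$$

This proves part 3.

**Part 2.** Here $r=n^{-1/6}H^{-1/2}$. Put $s=\sigma r=n^{-2/3}$ and $N=H^2s=(Hr)^4$. Both $N$ and $1/(Hs)$ grow like positive powers of $n$.

The threshold $S_0$ in (A.7) depends on the differences being counted. To separate the two, choose a small $\delta>0$, let $\lambda=sn^\delta$, and take $\nu<\delta/10$. On an enlarged probability space, split the normal term of Lemma A.1(3) so that

$$a_h=a_h^-+\lambda g_h^+/\sqrt2 .$$

Here the $g_h^+$ are independent standard normal variables, independent of the $\sigma$-field $\mathcal A$ generated by all $(a_h^-,b_h)$. Let $D_e^-$ be the differences of the $a_h^-$, and let $S^-$ be the $k$-th smallest of them.

*Step 1: replacing $S_0$ by $S^-$.* Clearly $S_0-S^-\prec\lambda$. By Lemma A.3(3), the difference $U(0,z)-\#\{e:D_e^-\le z\}$ has mean $O(H^2\lambda^2/\sigma)$. After truncation of the $g_h^+$, Lemma A.4 shows that it is within $O_\prec(H\sqrt\lambda)$ of its mean, uniformly in $z$.

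Take $z=S^-$ and compare with $U(0,S_0)=k$, using (A.5) and Lemma A.3(2). For small $\delta$ this gives

$$S_0-S^-\prec\sqrt\lambda/H+\lambda^2/\sigma=s\,(n^{\delta/2}N^{-1/2}+rn^{2\delta})\le sn^{-\delta}.$$

By (A.5), replacing $S_0$ by $S^-$ changes $X(v)$ by $o_P(\sqrt N)$, uniformly in $v$.

*Step 2: conditional moments.* Put $\zeta_e(u)=1\{D_e\le z\}-1\{D_e+ru'B_e\le z\}$. For $\|u\|,\|\tilde u\|,R\le2n^\nu$, consider the kernels

$$E(\zeta_e(u)\mid\mathcal A),\qquad P(\zeta_e(u)\ne\zeta_e(\tilde u)\mid\mathcal A),\qquad P(|D_e-z|\le Rr\|B_e\|\mid\mathcal A).$$

Given $\mathcal A$, $D_e$ is $\mathcal N(D_e^-,\lambda^2)$. After truncation, each kernel is thus at most $An^{2\nu-\delta}$ in absolute value. It is smaller than every power of $n$ unless $|D_e^--z|\le\lambda n^\nu$. By Lemma A.4, the sum of each kernel differs from its expectation by $O_\prec(n^{5\nu/2-\delta/2}\sqrt N)$, uniformly in all parameters.

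We may therefore set $z=S^-$ and obtain

$$X(ru)=\sum_e\{\zeta_e(u)-E(\zeta_e(u)\mid\mathcal A)\}+o_P(\sqrt N).\tag{A.8}$$

Integrate Lemma A.3(2), with $\omega(b)=|(u-\tilde u)'b|$, along the segment from $ru$ to $r\tilde u$. Overwhelmingly, and uniformly for bounded $u,\tilde u$, this gives

$$N^{-1}\sum_eP(\zeta_e(u)\ne\zeta_e(\tilde u)\mid\mathcal A)=\frac{2f\tau}{\sqrt\pi}\|u-\tilde u\|+o(1).\tag{A.9}$$

Likewise, Lemma A.3(3) gives

$$\sum_eP(|D_e-S^-|\le Rr\|B_e\|\mid\mathcal A)\le ARN,\qquad1\le R\le2n^\nu.\tag{A.10}$$

*Step 3: reduction to disjoint pairs.* Call $e$ *active* if $|D_e^--S^-|\le\lambda n^\nu$. The other pairs contribute negligibly to (A.8) and (A.9). The active pairs form an $\mathcal A$-measurable graph on the slices. It is contained in the graph $\{e:|D_e^--z|\le2\lambda n^\nu\}$ for some grid point $z$.

Fix such a $z$. Given slice $h$, its degree is a sum of independent indicators with total mean at most $AH\lambda n^\nu\le1$. So all degrees are $O_\prec(1)$. For small $\delta$, the expected number of paths with two edges is at most

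$$AH(H\lambda n^\nu)^2\le Nn^{-\delta}.$$

By independence, the probability of finding $l$ vertex-disjoint paths of this kind is at most $(Nn^{-\delta})^l/l!$. A maximal disjoint family therefore has $O_\prec(Nn^{-\delta})$ members, and every such path meets it. By the degree bound, only $O_\prec(Nn^{-\delta})$ active pairs share a slice with another active pair. Greedy coloring divides these into $O_\prec(1)$ families of disjoint pairs.

Within a family of disjoint pairs, the processes $\zeta_e$ are independent given $\mathcal A$. They come from a Vapnik–Chervonenkis class, because the part depending on $u$ is a half-space indicator in $(D_e,B_e)$. For such processes, with envelopes $F_e$, the maximal inequality of Pollard (1990, Section 7) states that

$$E\Big[\sup_u\Big|\sum_e\{\zeta_e(u)-E(\zeta_e(u)\mid\mathcal A)\}\Big|\ \Big|\ \mathcal A\Big]\le A\Big\{\sum_eE(F_e^2\mid\mathcal A)\Big\}^{1/2}.\tag{A.11}$$

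With $F_e=1$, the pairs sharing a slice contribute $o_P(\sqrt N)$ to (A.8). They also contribute $o(1)$ to (A.9). Hence $X(ru)/\sqrt N=Y_n(u)+o_P(1)$ uniformly for $\|u\|\le n^\nu$, where $Y_n$ is the normalized sum over the remaining active pairs. Its summands are conditionally independent.

*Step 4: the limit.* By (A.10) and (A.11), overwhelmingly

$$E\Big[\sup_{\|u\|\le R}|Y_n(u)|\ \Big|\ \mathcal A\Big]\le A\sqrt R,\qquad1\le R\le2n^\nu .$$

Since $c=o_P(r)$, a maximizer of (A.3) with $R/2\le\|\widehat v\|/r\le R$ requires this supremum to be at least a constant multiple of $R^2$. Markov's inequality and summation over dyadic $R$ show that $\widehat v/r$ is tight.

The summands of $Y_n$ are bounded by $2/\sqrt N$. On bounded sets, (A.10) bounds the sum of the second moments of their envelopes, and (A.9) gives uniform convergence of the second moments of the increments. Given $\mathcal A$, each $\zeta_e(u)-\zeta_e(\tilde u)$ is, up to sign, an indicator of uniformly small probability. So (A.9) also gives the limit of the variance of $Y_n(u)-Y_n(\tilde u)$.

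These are the conditions of the functional central limit theorem for triangular arrays (Pollard, 1990, Theorem 10.6). Thus $Y_n$ converges weakly on compact sets to $(2f\tau/\sqrt\pi)^{1/2}W$. By (A.7), the criterion (A.3) at $v=ru$, divided by $r^2$, converges weakly to

$$\Big(\frac{2\tau}{\sqrt\pi f}\Big)^{1/2}W(u)-\frac q2\|u\|^2 .$$

This process is continuous, tends to $-\infty$, and has an almost surely unique maximizer. Tight maximizers therefore converge to that maximizer (Kim and Pollard, 1990, Lemma 2.6 and Theorem 2.7). The scaling $W(t\,\cdot)\overset{\mathcal D}=\sqrt t\,W$ gives the stated constant. $\square$

### Proof of Theorem 4.2, part 2

We again use Lemma A.2. Let $\widetilde S(v)$ be defined like $S(v)$, with $TD_\alpha$. By Lemma A.1,

$$\widetilde S(0)^2\xrightarrow{P}\alpha^{-2}E[(T-T^*)^21\{|T-T^*|\le q\}]=2\alpha^{-2}ET\widetilde\chi(T)>0,$$

and $\widetilde v=o_P(1)$ follows as before.

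Let $\mathcal E$ be the set of the $k$ pairs with smallest $|D_e|$. Since $\widetilde S(v)^2$ is a minimum over sets of $k$ pairs,

$$\widetilde S(v)^2\le\frac1k\sum_{e\in\mathcal E}(D_e+v'B_e)^2=\widetilde S(0)^2+2v'\widetilde Z_n+O_\prec(\sigma^2)\|v\|^2.\tag{A.12}$$

Here $\widetilde Z_n=\sum_h\omega_hb_h$, with

$$\omega_h=k^{-1}\sum_j(a_h-a_j)1\{|a_h-a_j|\le S_0\}.$$

These weights depend only on $a_1,\dots,a_H$, and $\max_h|H\omega_h-2\alpha^{-2}\widetilde\chi(t_h)|=o_P(1)$. The argument used for $Z_n$ gives

$$\sqrt n\,\widetilde Z_n\xrightarrow{\mathcal D}\mathcal N\big(0,4\alpha^{-4}\tau^2E\widetilde\chi(T)^2I\big).$$

Combining (A.12) with $\widetilde S(\widetilde v)^2\ge\widetilde S(0)^2\Gamma(\widetilde v)^2$ shows that $\widetilde v=O_P(n^{-1/2})$.

For the limit law, we show that the gap in (A.12) is $o_P(1/n)$, uniformly for $\|v\|\le M/\sqrt n$. Put $w=2Mn^{-1/2}\max_h\|b_h\|$. The minimizing set at $v$ arises from $\mathcal E$ by exchanging pairs with $\big||D_e|-S_0\big|\le2w$. If there are $Q$ such pairs, the gap is $O_P(wQ/H^2)$.

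For $\gamma<2/5$, the bounded tenth moments give $\max_h\|m_h-t_h\mathbf e_1\|=O_P(\sigma H^{0.1})$. Hence $w=O_P(H^{0.6}/n)$, and $Q=O_P(H+\sigma H^{2.1})$ by Lemma A.1(1). The gap is $O_P((H^{-0.4}+\sigma H^{0.7})/n)=o_P(1/n)$.

For $\gamma\ge2/5$, we have $w\prec\sqrt H/n$, and $Q\prec1+H^2w$ by Lemma A.3 and (A.5). The gap is $O_\prec((H^{-3/2}+\sigma^2)/n)=o_P(1/n)$.

Maximizing the resulting quadratic expansion of $\widetilde S(v)^2/\Gamma(v)^2$ gives

$$\widetilde v=\widetilde Z_n/\widetilde S(0)^2-c+o_P(n^{-1/2}).$$

For known $\Sigma$ we have $c=0$, and the assertion follows. $\square$

## References

Chaudhuri, P. (1992), "Multivariate Location Estimation Using Extension of R-Estimates Through U-Statistics Type Approach," *The Annals of Statistics*, 20, 897–916.

Chernoff, H. (1964), "Estimation of the Mode," *Annals of the Institute of Statistical Mathematics*, 16, 31–41.

Chiancone, A., Forbes, F., Girard, S. (2017), "Student Sliced Inverse Regression," *Computational Statistics and Data Analysis*, 113, 441–456.

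Chiang, H. D., Rafi, A. (2026), "Maximum Score and Non-Smooth M-Estimators with Multiway Dependence," arXiv:2604.10232.

Croux, C., Rousseeuw, P. J., Hössjer, O. (1994), "Generalized S-Estimators," *Journal of the American Statistical Association*, 89, 1271–1281.

Croux, C., Ruiz-Gazen, A. (2005), "High Breakdown Estimators for Principal Components: The Projection-Pursuit Approach Revisited," *Journal of Multivariate Analysis*, 95, 206–226.

Cui, H., He, X., Ng, K. W. (2003), "Asymptotic Distributions of Principal Components Based on Robust Dispersions," *Biometrika*, 90, 953–966.

Dong, Y., Yu, Z., Zhu, L. (2015), "Robust Inverse Regression for Dimension Reduction," *Journal of Multivariate Analysis*, 134, 71–81.

Gather, U., Hilker, T., Becker, C. (1998), "Robust Sliced Inverse Regression Procedures," *Technical Report*, Sonderforschungsbereich 475, Universität Dortmund.

Giné, E., Latała, R., Zinn, J. (2000), "Exponential and Moment Inequalities for U-Statistics," in: *High Dimensional Probability II*, Birkhäuser, Boston, 13–38.

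Hsing, T., Carroll, R. J. (1992), "An Asymptotic Theory for Sliced Inverse Regression," *The Annals of Statistics*, 20, 1040–1061.

Kim, J., Pollard, D. (1990), "Cube Root Asymptotics," *The Annals of Statistics*, 18, 191–219.

Li, G., Chen, Z. (1985), "Projection-Pursuit Approach to Robust Dispersion Matrices and Principal Components: Primary Theory and Monte Carlo," *Journal of the American Statistical Association*, 80, 759–766.

Li, K.-C. (1991), "Sliced Inverse Regression for Dimension Reduction (with discussion)," *Journal of the American Statistical Association*, 86, 316–342.

Li, Y., Zhu, L.-X. (2007), "Asymptotics for Sliced Average Variance Estimation," *The Annals of Statistics*, 35, 41–69.

Lopuhaä, H. P. (1989), "On the Relation between S-Estimators and M-Estimators of Multivariate Location and Covariance," *The Annals of Statistics*, 17, 1662–1683.

Pollard, D. (1990), *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics, Hayward, CA.

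Prendergast, L. A. (2007), "Implications of Influence Function Analysis for Sliced Inverse Regression and Sliced Average Variance Estimation," *Biometrika*, 94, 585–601.

Ramer, R. (1974), "On Nonlinear Transformations of Gaussian Measures," *Journal of Functional Analysis*, 15, 166–187.

Rousseeuw, P. J., Croux, C. (1993), "Alternatives to the Median Absolute Deviation," *Journal of the American Statistical Association*, 88, 1273–1283.

Stromberg, A. J., Hössjer, O., Hawkins, D. M. (2000), "The Least Trimmed Differences Regression Estimator and Alternatives," *Journal of the American Statistical Association*, 95, 853–864.

Zhu, L.-X., Ng, K. W. (1995), "Asymptotics of Sliced Inverse Regression," *Statistica Sinica*, 5, 727–736.
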